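# A note on the price of Burer's key condition under a cardinality bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer's completely positive relaxation of a mixed-binary quadratic program with $p$ binary variables is usually made exact by adding $p$ slack variables. Bomze and Jarre observed that one slack variable secures a weaker condition, which does not give exactness. We ask how many new variables are needed in the worst case if at most $k$ binary variables can equal one and the relaxation must be exact for all objectives. If the new variables may be continuous or binary and are tied to the old ones by linear equations, the answer is $\Theta(\sqrt{\log p})$ for every fixed $k\ge2$. If quadratic equations are also admitted, the answer is $\Theta(\log\log p)$ for $k=2$, and it lies between $\Omega((\log p)^{1/4})$ and $O(\sqrt{\log p})$ for every fixed $k\ge3$.

**Keywords** Copositive programming · Cardinality constraint

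## 1 Introduction and preliminaries

Burer [5] represents the mixed-binary quadratic program

$$(P)\quad \min\{\mathbf x^\top Q\mathbf x+2\mathbf c^\top\mathbf x:\ A\mathbf x=\mathbf b,\ \mathbf x\in\mathbb R^n_+,\ x_j\in\{0,1\}\ (j\in B)\}$$

by a linear program over the cone $\mathcal C^*$ of completely positive matrices. With $\mathbf a_i^\top$ denoting the rows of $A$, this program is

$$(C)\quad \min\Big\{Q\bullet X+2\mathbf c^\top\mathbf x:\ \begin{bmatrix}1&\mathbf x^\top\\ \mathbf x&X\end{bmatrix}\in\mathcal C^*,\ A\mathbf x=\mathbf b,\ \mathbf a_i^\top X\mathbf a_i=b_i^2\ (\text{all } i),\ X_{jj}=x_j\ (j\in B)\Big\}.$$

We assume throughout that (P) is feasible.¹ Put $M=\{\mathbf x\ge\mathbf o:A\mathbf x=\mathbf b\}$. By [5, Theorem 2.6], the two optimal values agree under the *key condition*

$$x_j\le1\quad\text{for all }\mathbf x\in M\text{ and }j\in B, \tag{1}$$

which can be enforced with $|B|$ slack variables.

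Bomze and Jarre [3] introduced the *weak key condition*, which asks only that the $x_j$, $j\in B$, be bounded on $M$. To state their result, write $\mathbf z^2=\mathbf z\mathbf z^\top$. Let $\mathrm{feas}^+(P)$ be the convex hull of all $(1,\mathbf x)^2$ with $\mathbf x\in\mathrm{feas}(P)$, and $L_\infty^+$ that of all $(0,\mathbf d)^2$ with $\mathbf d$ a recession direction of $M$. By [3, Proposition 2.1], the weak key condition implies

$$\overline{\mathrm{feas}^+(P)}=\mathrm{feas}^+(P)+L_\infty^+ . \tag{2}$$

This condition costs a single slack variable, as in

$$\sum_{j\in B}x_j+s=k \tag{3}$$

with $k=|B|$, but it does not make (C) exact [3].

In cardinality-constrained models, (3) is valid with a much smaller $k$. Say that (P) has *type* $(p,k)$ if $|B|=p$ and $\sum_{j\in B}x_j\le k$ on $\mathrm{feas}(P)$. For $k=1$, equation (3) implies (1), so one new variable is enough. How many are needed for $k=2,3,\dots$?

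We consider two ways of adding $m$ variables $\mathbf s\in\mathbb R^m_+$.

* A *linear extension* is a program (P′) of the same form as (P), in the variables $\mathbf z=(\mathbf x,\mathbf s)$ and with binary index set $B'\supseteq B$, whose feasible set projects onto $\mathrm{feas}(P)$. Its relaxation (C′) is formed like (C).
* A *quadratic extension* is a system of equations of degree at most two whose nonnegative solutions $\mathbf z=(\mathbf x,\mathbf s)$ project onto $\mathrm{feas}(P)$. Its relaxation replaces $(1,\mathbf z)^2$ by a completely positive matrix $Y$ with $Y_{00}=1$.

The first is a special case of the second. In both, the objective depends on $\mathbf x$ only and the cone has order $n+1+m$. An extension is *exact* if its relaxation has the same optimal value as (P) for all $Q$ and $\mathbf c$. Let $\mu(p,k)$ be the least $m$ such that every program of type $(p,k)$ has an exact linear extension with at most $m$ new variables. Define $\nu(p,k)$ likewise for quadratic extensions. Burer's theorem gives $\nu(p,k)\le\mu(p,k)\le p$. We show that

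$$\mu(p,k)=\Theta(\sqrt{\log p})\ \text{ for fixed }k\ge2,\qquad \nu(p,2)=\Theta(\log\log p),$$

and that $\nu(p,3)=\Omega((\log p)^{1/4})$. All logarithms are binary.

We know of no earlier bound that is sublinear in $p$ for any $k\ge2$. Lieder [10] reduces the number of constraints in (C), and Jarre [7] studies the effect of the slack variables on semidefinite and doubly nonnegative relaxations. The exact formulations of cardinality-constrained problems in [4] use one slack for each binary variable; only their doubly nonnegative relaxations are then reduced in size.

Several of our ingredients are known. We obtain exactness in stages, each constraint having a fixed sign once the earlier ones hold, as in the hierarchy of copositivity of Arima, Kim and Kojima [1]. The role of faces of $\mathcal C^*$ is explained in [9]. Perfect hash families were used for extended formulations in [8], and Ramsey arguments for lower bounds on conic lifts in [2].

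We now collect three tools.

*Proving exactness.* Let (P′) be a linear extension satisfying the weak key condition, with polyhedron $M'$, and let $Y=\sum_r(\zeta_r,\mathbf y_r)^2$ be feasible for (C′), with nonnegative factors. As in [5], the two constraints belonging to an equation $\mathbf a^\top\mathbf z=b$ give $\sum_r(\mathbf a^\top\mathbf y_r-b\zeta_r)^2=0$. Hence

$$Y=\sum_r\lambda_r(1,\mathbf z_r)^2+\sum_r(0,\mathbf d_r)^2, \tag{4}$$

where $\lambda_r>0$, $\sum_r\lambda_r=1$, $\mathbf z_r\in M'$, and the $\mathbf d_r$ are recession directions of $M'$. The $\mathbf d_r$ vanish in every coordinate that is bounded on $M'$, so

$$\sum_r\lambda_rz_{rj}(1-z_{rj})=0\quad\text{for all }j\in B'. \tag{5}$$

In particular, if $j\in B'$ and $z_{rj}\le1$ for all $r$, then all $z_{rj}$ are binary. If every $\mathbf z_r$ is feasible for (P′), then $Y\in\overline{\mathrm{feas}^+(P')}$ by (2), and its objective value is at least the optimal value of (P). To prove exactness it therefore suffices to show that the $\mathbf z_r$ are always feasible.

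*Products.* A *control bit* is a new binary variable $u$ with its own slack variable for $u\le1$. By (5), control bits are binary at every $\mathbf z_r$. Let $g$ be an affine function with $0\le g\le H$ at the points we wish to keep. McCormick's inequalities [11]

$$0\le\eta\le Hu,\qquad g-H(1-u)\le\eta\le g$$

force $\eta=ug$ whenever $u$ is binary, and they cost four variables including slacks. So $g$ can be multiplied by a number given by $\ell$ control bits at a cost of $4\ell$ variables.

*Selection.* Let $R>1$, and let points $\mathbf w_j$, $j\in K$, span an affine space of dimension at most $d$. Then there is a set $J\subseteq K$ with $|J|\ge|K|/R^d$ such that

$$\text{no proper affine subspace of }\operatorname{aff}\{\mathbf w_j:j\in J\}\text{ contains }\mathbf w_j\text{ for more than }|J|/R\text{ indices }j\in J. \tag{6}$$

Indeed, start with $J=K$ and, as long as (6) fails, pass to the indices in an offending subspace. Each such step lowers the dimension.

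## 2 The results

The first construction combines a Reed–Solomon hash family with the classical fact that a measure on $k$ points of the line is determined by its moments of order at most $2k$.

**Proposition 2.1** *There is an absolute constant $C$ such that $\mu(p,k)\le Ck^{5/2}\sqrt{\log p}$ whenever $2\le k\le p$.*

*Proof* Keep the constraints of (P). Enlarge $B$ to $\hat B$ by $k$ new binary variables and impose $\sum_{j\in\hat B}x_j=k$. Put

$$L=\lceil\log(p+k)\rceil,\qquad \ell=4\lceil\sqrt{kL}\,\rceil,\qquad \rho=\lceil L/\ell\rceil,\qquad T=\tbinom k2(\rho-1)+1 .$$

Then $T\le(kL)^2\le2^\ell$. Assign to the indices $j\in\hat B$ distinct polynomials of degree less than $\rho$ over the field with $2^\ell$ elements. Choose $T$ distinct field elements, and let $h_t(j)$ be the value of the $j$th polynomial at the $t$th element. By a fixed bijection we read these values as real numbers in $\{0,2^{-\ell},\dots,1-2^{-\ell}\}$. Two of the polynomials agree at no more than $\rho-1$ points. Hence on every $k$-subset of $\hat B$ some $h_t$ is injective.

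Introduce numbers $\xi_1,\dots,\xi_k$ in the same grid, each given by $\ell$ control bits, and require $\xi_{i+1}-\xi_i\ge2^{-\ell}$. Repeated multiplication gives affine expressions that equal $\xi_i^e$, $1\le e\le2k$, whenever the control bits are binary. Introduce further control bits $u_1,\dots,u_T$ with $\sum_tu_t=1$. Using those affine expressions, impose the linear inequalities

$$-k(1-u_t)\le\sum_{j\in\hat B}h_t(j)^ex_j-\sum_{i=1}^k\xi_i^e\le k(1-u_t)\qquad(1\le t\le T,\ 1\le e\le2k). \tag{7}$$

Including all slacks, we have added $O(k^2\ell+kT)=O(k^{5/2}\sqrt L)$ variables. The weak key condition holds.

Every $\mathbf x\in\mathrm{feas}(P)$ extends to a feasible point. Complete it so that exactly $k$ of the variables in $\hat B$ equal one, and choose $t$ with $h_t$ injective on their indices. Put $u_t=1$, and let $\xi_1<\dots<\xi_k$ be the values of $h_t$ there. Then (7) holds for this $t$. It holds for the other $t$ because both sums lie in $[0,k]$.

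Now consider any point $\mathbf z_r$ in (4). Its control bits are binary, so $u_t=1$ for some $t$. By (7) and $\sum_{j\in\hat B}x_j=k$,

$$\sum_{j\in\hat B}x_j\,\pi(h_t(j))=\sum_{i=1}^k\pi(\xi_i)$$

for every real polynomial $\pi$ of degree at most $2k$. The choice $\pi(\tau)=\prod_i(\tau-\xi_i)^2$ shows that $x_j=0$ unless $h_t(j)$ is one of the $\xi_i$. Lagrange polynomials then give $\sum_{j:\,h_t(j)=\xi_i}x_j=1$ for each $i$. Thus $x_j\le1$ for all $j\in\hat B$, at every $\mathbf z_r$. By (5), all $\mathbf z_r$ are feasible. □

The square root cannot be improved, even with arbitrary real coefficients and any number of equations.

**Proposition 2.2** *Let $K\subseteq B$ with $|K|\ge3$, and let $y$ be a variable of (P) whose index is not in $K$. For $\theta=0,1$, suppose that there is a vector $\mathbf x^\theta$, vanishing on $K$ and having $y=\theta$, such that $\mathbf x^\theta+\mathbf e_i+\mathbf e_j\in\mathrm{feas}(P)$ for all distinct $i,j\in K$. Then every exact linear extension has*

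$$m\ge\tfrac12\sqrt{\log|K|}-1$$

*new variables.*

*Proof* Let the equations of (P′) be $A'\mathbf x+G\mathbf s=\mathbf b'$. For each pair $\{i,j\}\subseteq K$ choose feasible points

$$\mathbf z^\theta_{ij}=(\mathbf x^\theta+\mathbf e_i+\mathbf e_j,\ \mathbf s^\theta_{ij}),\qquad\theta=0,1,$$

and color the pair by $(\operatorname{supp}\mathbf s^0_{ij},\operatorname{supp}\mathbf s^1_{ij})$. There are $\kappa=4^m$ possible colors. The color determines the values of all new binary variables.

Let $\mathbf w_j$ be the $j$th column of $A'$. For distinct $i,j,h\in K$ we have $\mathbf w_i-\mathbf w_j=G(\mathbf s^0_{jh}-\mathbf s^0_{ih})$. So the $\mathbf w_j$, $j\in K$, span an affine space of dimension at most $m$. Choose $J$ as in (6) with $R=2\kappa^2$, and put $N=|J|$. If $N\le2\kappa+2$, then

$$|K|\le(2\kappa+2)R^m\le2^{4m^2+3m+2}\le2^{4(m+1)^2},$$

as claimed. We show that $N>2\kappa+2$ contradicts exactness.

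Fix $h\in J$. There is a set $S\subseteq J\setminus\{h\}$ with $|S|\ge(N-1)/\kappa$ such that all pairs $\{a,h\}$, $a\in S$, have the same color. Fix $i\in S$. Since $|S|-1>N/(2\kappa)=\kappa N/R$, there is a set $S'\subseteq S\setminus\{i\}$ with $|S'|>N/R$ such that all pairs $\{i,a\}$, $a\in S'$, have the same color. Fix $j\in S'$. By (6),

$$\mathbf w_i-\mathbf w_j=\sum_{a\in S'}\gamma_a\mathbf w_a\quad\text{with}\quad\sum_{a\in S'}\gamma_a=0 .$$

Hence the vectors

$$\mathbf d^\theta=\Big(\mathbf e_i-\mathbf e_j,\ \sum_{a\in S'}\gamma_a\mathbf s^\theta_{ia}\Big)$$

lie in the kernel of $[A'\ G]$. By the choice of $S'$, the vector $\mathbf d^\theta$ vanishes on all new binary variables, and its support lies in that of $\mathbf z^\theta_{ij}$. So for small $\varepsilon>0$ the points

$$\mathbf z_1=\mathbf z^1_{ij}+\varepsilon\mathbf d^1,\qquad\mathbf z_2=\mathbf z^0_{ij}-\varepsilon\mathbf d^0,\qquad\mathbf z_3=\tfrac12(\mathbf z^0_{ih}+\mathbf z^0_{jh})$$

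belong to $M'$. Their coordinates in $B'\setminus\{i,j\}$ are binary; for $\mathbf z_3$ this holds because $i,j\in S$. Their values of $(x_i,x_j)$ are $(1+\varepsilon,1-\varepsilon)$, $(1-\varepsilon,1+\varepsilon)$ and $(\frac12,\frac12)$.

With the weights $1,1,8\varepsilon^2$, the three values of $x_i(1-x_i)$ add up to zero, and so do those of $x_j(1-x_j)$. Therefore

$$Y=\frac{(1,\mathbf z_1)^2+(1,\mathbf z_2)^2+8\varepsilon^2(1,\mathbf z_3)^2}{2+8\varepsilon^2}$$

is feasible for (C′). The objective $y(1-x_i)$ is nonnegative on $\mathrm{feas}(P)$, but its value at $Y$ is $-\varepsilon/(2+8\varepsilon^2)$. □

For $k=2$, a single additional quadratic equation lowers the cost exponentially.

**Proposition 2.3** *We have $\nu(p,2)=O(\log\log p)$ as $p\to\infty$.*

*Proof* Form $\hat B$ as before, with $\sum_{j\in\hat B}x_j=2$, and label its elements $0,\dots,p+1$. Let $j_0,\dots,j_{L-1}$ be the binary digits of $j$, where $L=\lceil\log(p+2)\rceil$, and put

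$$\alpha_j=\sum_ej_e5^e,\qquad\beta_j=\sum_ee\,j_e5^e,\qquad\gamma_j(t)=\beta_j-t\alpha_j .$$

For $i\ne j$, let $\delta=\delta(i,j)$ be the highest position in which their digits differ. Then

$$|\alpha_i-\alpha_j|\ge\tfrac34\,5^\delta,\qquad|\gamma_i(\delta)-\gamma_j(\delta)|\le5^\delta\sum_{e\ge1}e5^{-e}=\tfrac5{16}\,5^\delta .$$

So the zero of $t\mapsto\gamma_i(t)-\gamma_j(t)$ is within $5/12$ of $\delta$. Consequently $(\gamma_i(t)-\gamma_j(t))^2$ attains its minimum $D_{ij}$ over the integers only at $t=\delta(i,j)$. Put $D_{jj}=0$ and

$$\Phi(\mathbf x,t)=\sum_{i,j\in\hat B}x_ix_j\big[(\gamma_i(t)-\gamma_j(t))^2-D_{ij}\big].$$

For $\mathbf x\ge\mathbf o$ and integral $t$ we have $\Phi\ge0$. Equality holds exactly when $\delta(i,j)=t$ for all distinct $i,j$ in the support of $\mathbf x_{\hat B}$. That support then has at most two elements, since three numbers cannot differ pairwise in the same binary digit.

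As $\sum_{j\in\hat B}x_j=2$, we can write

$$\Phi=4\sum_jx_j\gamma_j(t)^2-2\Big(\sum_jx_j\gamma_j(t)\Big)^2-\sum_{i,j}D_{ij}x_ix_j .$$

Represent $t$ by $\lceil\log L\rceil$ control bits. Four multiplications by $t$ provide affine expressions for

$$t\sum_j\alpha_jx_j,\qquad t\sum_j\alpha_j\beta_jx_j,\qquad t^2\sum_j\alpha_j^2x_j .$$

This defines a linear extension with $O(\log L)$ new variables. It also defines a quadratic function $\tilde\Phi$, in variables bounded on $M'$, which equals $\Phi$ at all points of $M'$ with binary control bits. Add the equation $\tilde\Phi=0$. Every feasible $\mathbf x$ still extends, with $t=\delta(i,j)$ where $\{i,j\}$ is the support of $\mathbf x_{\hat B}$.

In (4), the new constraint reads $\sum_r\lambda_r\tilde\Phi(\mathbf z_r)=0$. Every term is nonnegative, so every term vanishes. At each $\mathbf z_r$, therefore, $\mathbf x_{\hat B}$ has at most two nonzero entries, with sum $2$. This implies $\sum_{j\in\hat B}x_j(1-x_j)\le0$, with equality only if $\mathbf x_{\hat B}$ is binary. Summing (5) over $j\in\hat B$ gives equality at every $\mathbf z_r$. □

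To bound $\nu$ from below, we show that exactness forces the key condition to hold on a certain face of the completely positive cone. For $v\subseteq\{1,\dots,p\}$, let $\mathbf 1_v$ be its indicator vector.

**Lemma 2.1** *Let $2\le k\le p$ and $m=\nu(p,k)$. There are vectors $\mathbf z_v=(1,\mathbf 1_v,\mathbf s_v)\in\mathbb R_+^{1+p+m}$, one for each $k$-subset $v$, such that the smallest face $\mathcal F$ of the completely positive cone containing all $\mathbf z_v^2$ satisfies*

$$\mathbf z=(x_0,\mathbf x,\mathbf s)\ge\mathbf o,\quad\mathbf z^2\in\mathcal F\quad\Longrightarrow\quad x_j\le x_0\ \text{ for all }j. \tag{8}$$

*Proof* Consider the feasible set given by $\mathbf x\in\{0,1\}^p$, $\sum_jx_j=k$ and $\mathbf y\in\mathbb R^q_+$, where $q=(1+p+m)^2$. Take an exact quadratic extension with $m$ new variables, padding with unused variables if necessary. For each $v$ and each $l\le q$, choose $\mathbf s_{vl}\ge\mathbf o$ extending $(\mathbf x,\mathbf y)=(\mathbf 1_v,\mathbf e_l)$, and put $\mathbf z_{vl}=(1,\mathbf 1_v,\mathbf s_{vl})$.

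Let $T_l$ be the linear map that appends the coordinates $\mathbf y=x_0\mathbf e_l$ to $(x_0,\mathbf x,\mathbf s)$. Let $\mathcal S$ be the linear span of all $(T_l\mathbf z_{vl})^2$. Every completely positive $Y\in\mathcal S$ with $Y_{00}=1$ is feasible for the relaxation.

Suppose that for every $l$ the family $(\mathbf z_{vl})_v$ violates (8), with witness $\boldsymbol\zeta_l$. Since $\boldsymbol\zeta_l^2$ lies in the smallest face containing $\sum_v\mathbf z_{vl}^2$, we have

$$\sum_v\mathbf z_{vl}^2=\varepsilon_l\boldsymbol\zeta_l^2+W_l$$

with $\varepsilon_l>0$ and $W_l$ completely positive. Comparing ranges gives $\boldsymbol\zeta_l=\sum_v\alpha_{vl}\mathbf z_{vl}$ for some real $\alpha_{vl}$. In particular, $\boldsymbol\zeta_l$ satisfies $kx_0=\sum_{j=1}^px_j>0$, and we scale it so that $x_0=1$. In the matrix

$$E_l=(T_l\boldsymbol\zeta_l)^2-\sum_v\alpha_{vl}(T_l\mathbf z_{vl})^2$$

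row $0$ vanishes, and hence so do all rows belonging to $\mathbf y$. The $E_l$ thus lie in a space of dimension less than $q$. So there is a relation $\sum_l\gamma_lE_l=0$ with $\gamma_{l^*}>0$ for some $l^*$.

Modulo $\mathcal S$, the matrix $E_l$ is congruent to $(T_l\boldsymbol\zeta_l)^2$, and $-E_l$ is congruent to $\varepsilon_l^{-1}T_lW_lT_l^\top$. Hence

$$Y=\sum_{\gamma_l>0}\gamma_l(T_l\boldsymbol\zeta_l)^2+\sum_{\gamma_l<0}|\gamma_l|\,\varepsilon_l^{-1}T_lW_lT_l^\top$$

is a completely positive element of $\mathcal S$ with $Y_{00}>0$. Only the term $l^*$ contributes to the row of $y_{l^*}$. Choose $j$ such that $x_j>1$ in $\boldsymbol\zeta_{l^*}$. Then the objective $y_{l^*}(1-x_j)$ is negative at $Y/Y_{00}$, although it is nonnegative on the feasible set. This contradicts exactness. □

**Proposition 2.4** *As $p\to\infty$,*

$$\nu(p,2)\ge(1-o(1))\log\log p\qquad\text{and}\qquad\nu(p,3)=\Omega\big((\log p)^{1/4}\big).$$

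*Proof* Let $k\in\{2,3\}$, and take $m$ and $\mathcal F$ from Lemma 2.1. Keeping $\mathcal F$ fixed, choose each $\mathbf s_v\ge\mathbf o$ anew, with minimal support subject to $\mathbf z_v^2\in\mathcal F$. Call $\operatorname{supp}\mathbf s_v$ the *color* of $v$.

Write $\mathbf z\circ\mathbf z'=\frac12(\mathbf z\mathbf z'^\top+\mathbf z'\mathbf z^\top)$, and $[\mathbf f,\mathbf u]=(0,\mathbf f,\mathbf u)$ for $\mathbf f\in\mathbb R^p$, $\mathbf u\in\mathbb R^m$. Let $\equiv$ denote congruence modulo the linear span of $\mathcal F$. Since $\mathcal F$ is a face, a sum of completely positive matrices is $\equiv0$ only if each summand lies in $\mathcal F$. Call a vector $\mathbf d$ *removable* if $\mathbf d^2+W\equiv0$ for some completely positive $W$. We need four facts.

(i) *If $\mathbf d$ is removable and $\operatorname{supp}\mathbf d\subseteq\operatorname{supp}\mathbf z_v$, then $(\mathbf z_v+\tau\mathbf d)^2\in\mathcal F$ whenever $\mathbf z_v+\tau\mathbf d\ge\mathbf o$.*

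For small $\varepsilon>0$, the sum $(\mathbf z_v+\varepsilon\mathbf d)^2+(\mathbf z_v-\varepsilon\mathbf d)^2+2\varepsilon^2W\equiv0$ has completely positive summands. So $(\mathbf z_v+\tau\mathbf d)^2\equiv0$ for $\tau=0,\pm\varepsilon$, and hence for all $\tau$.

(ii) *Every $\mathbf z_v-\mathbf z_{v'}$ is removable. If $i\ne j$ lie in $v$ and the color of $v$ contains $\operatorname{supp}\mathbf u$, then $[\mathbf e_i-\mathbf e_j,\mathbf u]$ is not removable.*

For the first claim take $W=(\mathbf z_v+\mathbf z_{v'})^2$. The second follows from (i) and (8).

(iii) *Suppose that $[\mathbf f,\mathbf u]=\sum_v\alpha_v\mathbf z_v$, summed over sets $v$ of one color, and that $[\mathbf f,\mathbf o]\circ[\mathbf o,\mathbf u]\equiv0$. Then $\mathbf u=\mathbf o$.*

Put $\mathbf d=[\mathbf o,\mathbf u]$. For small $\varepsilon>0$ the vectors $\mathbf z_v-\varepsilon\alpha_v\mathbf d$ are nonnegative, and

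$$\sum_v(\mathbf z_v-\varepsilon\alpha_v\mathbf d)^2\equiv-\Big(2\varepsilon-\varepsilon^2\sum_v\alpha_v^2\Big)\mathbf d^2 .$$

So $\mathbf d$ is removable. If $\mathbf u\ne\mathbf o$, then by (i) we could move $\mathbf s_v$ along $\mathbf u$ or $-\mathbf u$ until its support shrinks, contrary to minimality.

Taking $\mathbf f=\mathbf o$ in (iii) shows that, among the combinations $[\mathbf f,\mathbf u]$ of the $\mathbf z_v$ of color $I$, the part $\mathbf u$ is a linear function $\sigma_I\mathbf f$ of $\mathbf f$. The map $\sigma_I$ is defined on a subspace of $\mathbb R^p$, and its values are supported in $I$.

(iv) *If the triples $\{i,j,h\},\{i',j,h\},\{i,j',h\},\{i',j',h\}$ all have color $I$, then $\mathbf f=\mathbf e_i-\mathbf e_{i'}$ and $\mathbf g=\mathbf e_j-\mathbf e_{j'}$ satisfy $[\mathbf f,\sigma_I\mathbf f]\circ[\mathbf g,\sigma_I\mathbf g]\equiv0$.*

The four vectors $\mathbf z_v$ form a parallelogram with these sides, so twice this product equals $\mathbf z_{ijh}^2-\mathbf z_{i'jh}^2-\mathbf z_{ij'h}^2+\mathbf z_{i'j'h}^2$.

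*The case $k=2$.* If $\{i,j\},\{i,h\},\{j,h\}$ had the same color, then $\mathbf z_{ih}-\mathbf z_{jh}$ would contradict (ii). Every coloring of the edges of a complete graph on at least $3\,\kappa!$ vertices with $\kappa$ colors has a monochromatic triangle [6]. So $p<3\,(2^m)!$ and $\log p\le2+m2^m$, which gives the first assertion.

*The case $k=3$.* Put

$$R=2^{12m+6},\qquad t=2+2^{2m+3}R^{3m^2}.$$

We derive a contradiction from $p\ge t\,(2\cdot4^mt^5)^m$. This yields $\log p=O((m+1)^4)$, as required. For an index set $J$, let $Z(J)$ be the space of vectors supported on $J$ whose entries sum to zero.

*Step 1.* We find a set $J$ of $t$ indices, a subspace $U\subseteq\mathbb R^m$, and a linear map $w$ on $Z(J)$ of rank at most $2m^2$, with the following properties.

(A) $[\mathbf f,\mathbf o]\circ[\mathbf o,\mathbf u]\equiv0$ for all $\mathbf f\in\ker w$ and $\mathbf u\in U$.

(B) Let $i,j,j',h,h'\in J$ be distinct. If $\{i,j,h\},\{i,j',h\}$ have color $I$ and $\{i,j,h'\},\{i,j',h'\}$ have color $I'$, then $(\sigma_{I'}-\sigma_I)(\mathbf e_j-\mathbf e_{j'})\in U$.

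Start with $J=\{1,\dots,p\}$, $U=\{\mathbf o\}$ and $w=0$, so that (A) holds. If some $t$-subset of $J$ satisfies (B), pass to it and stop. Otherwise every $t$-subset contains a violating tuple. By averaging, at least a fraction $t^{-5}$ of all ordered tuples of five distinct indices in $J$ violate (B). So we can fix $j,j',h,h',I,I'$ such that the set $J'$ of indices $i$ completing them to a violation satisfies

$$|J'|\ge\frac{|J|-4}{4^mt^5}\ge\frac{|J|}{2\cdot4^mt^5}.$$

Put $\mathbf g=\mathbf e_j-\mathbf e_{j'}$ and $\mathbf u=(\sigma_{I'}-\sigma_I)\mathbf g\notin U$. Both $\sigma_I$ and $\sigma_{I'}$ are defined on $Z(J')$. By (iv) and linearity,

$$[\mathbf f,\sigma_I\mathbf f]\circ[\mathbf g,\sigma_I\mathbf g]\equiv0\equiv[\mathbf f,\sigma_{I'}\mathbf f]\circ[\mathbf g,\sigma_{I'}\mathbf g]\qquad\text{for all }\mathbf f\in Z(J').$$

If $\sigma_I\mathbf f=\sigma_{I'}\mathbf f=\mathbf o$, subtraction gives $[\mathbf f,\mathbf o]\circ[\mathbf o,\mathbf u]\equiv0$. So (A) survives when we replace $J$, $U$, $w$ by $J'$, $U+\mathbb R\mathbf u$, $(w,\sigma_I,\sigma_{I'})$. This raises $\dim U$ by one and the rank of $w$ by at most $2m$. The process therefore stops after at most $m$ replacements. By our assumption on $p$, the set $J$ never has fewer than $t$ elements.

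*Step 2.* Fix distinct $l,l'\in J$. Keep only a set of at least $(t-2)/2^m$ other indices $i\in J$ for which the triples $\{i,l,l'\}$ have one color $I_0$, and replace $w$ by $(w,\sigma_{I_0})$. Property (A) persists, and the rank of $w$ is at most $3m^2$. Apply the selection argument to the points $\mathbf w_i=w(\mathbf e_i-\mathbf e_{i^*})$, where $i^*$ is any of the indices kept. This gives a set $J_0$ of $N\ge2^{m+3}$ indices satisfying (6). From now on we restrict $w$ to $Z(J_0)$.

For each $j\in J_0$, there are at least $(N-1)^2/2^m-(N-1)\ge N^2/2^{m+1}$ ordered pairs $(i,h)$ of distinct indices in $J_0\setminus\{j\}$ such that $\{i,j,l\}$ and $\{h,j,l\}$ have the same color. So we can fix $h\in J_0$ and colors $I,I'$ for which the set

$$\Gamma=\{(i,j):\ i,j,h\in J_0\text{ are distinct},\ \{i,j,l\}\text{ and }\{h,j,l\}\text{ have color }I,\ \{i,j,h\}\text{ has color }I'\}$$

has at least $\delta N^2$ elements, where $\delta=2^{-3m-1}$. Fix $(i_0,j_0)\in\Gamma$ and put $\mathbf f_0=\mathbf e_{i_0}-\mathbf e_h$.

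Regard $\Gamma$ as a bipartite graph. Let $S$ be the span of all $\mathbf e_a-\mathbf e_{a'}$ such that $a\neq a'$ lie on the same side and have a common neighbor $b$. Such $a,a'$ both give color $I_0$ when added to $\{l,l'\}$, color $I$ when added to $\{l,b\}$, and color $I'$ when added to $\{h,b\}$. Consecutive pairs in this list share an index. By (B), the maps $\sigma_{I_0},\sigma_I,\sigma_{I'}$ therefore agree modulo $U$ on $S$. In the same way, the pairs $\{l,l'\}$ and $\{l,j_0\}$ show that $\sigma_{I_0}$ and $\sigma_I$ agree modulo $U$ on $\mathbf f_0$.

If $\mathbf f\in S+\mathbb R\mathbf f_0$ and $w\mathbf f=\mathbf o$, then $\sigma_{I_0}\mathbf f=\mathbf o$, so $\sigma_I\mathbf f\in U$. By (A) and (iii), $\sigma_I\mathbf f=\mathbf o$. Likewise $\sigma_{I'}$ vanishes on $S\cap\ker w$. Some vertex of $\Gamma$ has at least $\delta N>N/R$ neighbors, so (6) gives $Z(J_0)=S+\ker w$. Hence there are linear maps $\varphi,\varphi'$ on $Z(J_0)$, vanishing on $\ker w$, with

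$$\varphi=\sigma_I\ \text{ on }S+\mathbb R\mathbf f_0,\qquad\varphi'=\sigma_{I'}\ \text{ on }S .$$

The values of $\varphi'-\varphi$ lie in $U$, and those of $\varphi'$ are supported in $I'$.

*Step 3.* Consider the symmetric bilinear map

$$\beta(\mathbf f,\mathbf g)=[\mathbf f,\varphi'\mathbf f]\circ[\mathbf g,\varphi'\mathbf g]-[\mathbf f,\varphi\mathbf f]\circ[\mathbf g,\varphi\mathbf g]$$

on $Z(J_0)$, with values taken modulo the span of $\mathcal F$. By (A), it vanishes when $\mathbf f\in\ker w$, so it depends only on $w\mathbf f$ and $w\mathbf g$.

By the Cauchy–Schwarz inequality, at least $\delta^4N^4$ quadruples $(i,i',j,j')\in J_0^4$ satisfy $\{i,i'\}\times\{j,j'\}\subseteq\Gamma$. For each of them, $\beta(\mathbf e_i-\mathbf e_{i'},\mathbf e_j-\mathbf e_{j'})=0$ by (iv).

Suppose that $\beta\ne0$. By (6), for each $i'$ at most $N/R$ indices $i$ have $\beta(\mathbf e_i-\mathbf e_{i'},\cdot)=0$. For every other $i$ and each $j'$, at most $N/R$ indices $j$ give the value zero. So at most $2N^4/R<\delta^4N^4$ quadruples give zero, which is impossible. Thus $\beta=0$, and in particular

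$$[\mathbf f_0,\varphi'\mathbf f_0]^2\equiv[\mathbf f_0,\sigma_I\mathbf f_0]^2=(\mathbf z_{i_0j_0l}-\mathbf z_{hj_0l})^2 .$$

By the first part of (ii), $[\mathbf e_{i_0}-\mathbf e_h,\varphi'\mathbf f_0]$ is removable. But $\{i_0,j_0,h\}$ has color $I'\supseteq\operatorname{supp}\varphi'\mathbf f_0$, which contradicts the second part of (ii). □

We can now answer the question posed in Sect. 1.

**Theorem 2.1** *There is an absolute constant $C$ such that*

$$\tfrac12\sqrt{\log p}-1\ \le\ \mu(p,k)\ \le\ Ck^{5/2}\sqrt{\log p}\qquad\text{for all }2\le k\le p .$$

*As $p\to\infty$, we have $\nu(p,2)=\Theta(\log\log p)$. For every fixed $k\ge3$, we have $\nu(p,k)=\Omega((\log p)^{1/4})$ and $\nu(p,k)=O(\sqrt{\log p})$.*

*Proof* The upper bounds follow from Propositions 2.1 and 2.3 and from $\nu\le\mu$. Both $\mu$ and $\nu$ are nondecreasing in $k$, so Proposition 2.4 gives the lower bounds on $\nu$. The lower bound on $\mu$ is trivial for $p=2$. For $p\ge3$, apply Proposition 2.2 to the constraints $\mathbf x\in\{0,1\}^p$, $\sum_jx_j=2$, $y\ge0$. □

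Proposition 2.2 also covers the purely binary set $\{\mathbf x\in\{0,1\}^p:\sum_jx_j=k\}$ for $3\le k\le p-2$. One takes $|K|=p-k+1$ and lets $y$ be one of the remaining variables.

Ordinary slack variables cannot achieve the savings of Proposition 2.1. Take the instance in the last proof and add at most $p-2$ valid inequalities $\mathbf a^\top\mathbf x\le b+\gamma y$, each with a continuous slack; necessarily $\gamma\ge0$. There are two indices $i,j$ neither of which carries the unique largest entry of any of these vectors $\mathbf a$. Every added inequality that is tight at $\mathbf x=\mathbf e_i+\mathbf e_j$ therefore has $a_i=a_j$. So the three points in the proof of Proposition 2.2 exist, and the relaxation is not exact. Already for $k=2$, at least $p-1$ such slacks are needed.

Our constructions save variables only for large $p$, and we make no claim about the strength of their doubly nonnegative relaxations. The precise dependence of $\mu(p,k)$ on $k$ remains open, as does the order of growth of $\nu(p,k)$ for $k\ge3$.

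---

¹ We do not use the assertion in [3] that feasibility of (C) always implies feasibility of (P), which needs an additional hypothesis. For $x_1-x_2=\frac12$ and $B=\{1,2\}$, program (P) is infeasible, while $\frac34(1,\frac12,0)^2+\frac14(1,\frac32,1)^2$ is feasible for (C).
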